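\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}

\title{Algebraic solution of project scheduling problems with temporal constraints and periodic calendars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Krivulin and Gubanov gave a complete solution, computable in $O(n^{3})$ operations, to the tropical problem of minimizing a conjugate quadratic form with a rank-one matrix under linear and box constraints. We extend their theorem to the nonconvex problem in which each unknown may also be confined to the multiples of its own period. When the periods form a divisibility chain, we obtain the minimum and all solutions explicitly, still in $O(n^{3})$ operations, however large the periods and the box may be. We then determine how far the chain condition can be relaxed. Join two periods when neither divides the other. If no connected component contains more than two periods, the problem with rational data is solvable in polynomial time for a matrix of any rank. Every pattern of divisibility relations that permits a larger component gives an $NP$-hard problem. In particular, the problem is polynomial for two arbitrary periods and $NP$-hard for three. The results describe all schedules of minimum makespan, or of minimum spread of start times, in projects with appointment slots and recurring breaks.
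\\

\textbf{Key-Words:} max-plus algebra, tropical optimization, difference constraints, periodic calendar, project scheduling, complexity dichotomy.
\\

\textbf{MSC (2020):} 90C24, 15A80, 90B35, 90C11, 68Q25
\end{abstract}

\section{Introduction}

Temporal project scheduling asks for start times that respect prescribed lags, release times and deadlines, and optimize a criterion such as the makespan \cite{NSZ}. In max-plus algebra, the lags become a linear inequality and many criteria become conjugate quadratic forms. This often makes it possible to describe all optimal schedules by formulas \cite{Butkovic,K2017}.

Our starting point is the main theorem of Krivulin and Gubanov \cite[Theorem~3]{KG}. It gives the minimum and all minimizers of the rank-one form $\bm{x}^{-}\bm{p}\bm{q}^{-}\bm{x}$ subject to $\bm{B}\bm{x}\leq\bm{x}$ and $\bm{g}\leq\bm{x}\leq\bm{h}$, in $O(n^{3})$ operations. Related work treats matrices of any rank \cite{K2017}, two objectives \cite{K2020}, and two-sided linear constraints \cite{PSW,HAM}. Little remains to be gained in the time needed to find the rank-one minimum. It reduces to a few single-source path computations (see \eqref{E-cont} below), and these now take almost linear randomized time \cite{HLLZ}. We improve the theorem by enlarging its class of constraints.

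The theorem lets an activity start at any moment of a single interval. In practice, one activity may start only on the quarter of an hour, another only in office hours, and a third only on Mondays. Such rules reduce to conditions $x_{i}\in\delta_{i}\Z$ with different periods $\delta_{i}$. The feasible set is then convex neither in the usual nor in the tropical sense, and the problem is no longer a linear program.

Several special cases have been studied. For one common period, the solutions of $\bm{B}\bm{x}\leq\bm{x}$ are described by Butkovi\v{c} and MacCaig \cite{BM}, and Leiserson and Saxe \cite{LS} decide feasibility when real unknowns are also present. Periods that form a divisibility chain, called harmonic, give polynomial algorithms for the mixing set \cite{CZ} and for fuzzy simultaneous congruences \cite{DJK}. In both of these problems, all constraints share one central unknown. With unrestricted periods, these and related problems are $NP$-hard \cite{Lagarias,ER,DJK}, by reductions that use an unbounded number of different periods. The general methods for monotone two-variable integer inequalities \cite{HN} and for scheduling with calendars \cite{FNS} take time that grows with the number of grid points or breaks in the planning horizon. For periodic data in binary notation, this time is exponential.

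To state our results, say that two positive periods \emph{conflict} if neither is an integer multiple of the other. Consider the graph of conflicts on the distinct positive periods, and let $w$ be the number of vertices in its largest connected component. The periods are harmonic exactly when $w\leq1$. We prove the following.
\begin{enumerate}
\item
If $w\leq1$, the rank-one problem has an explicit complete solution that takes $O(n^{3})$ operations (Theorem~\ref{T-main}). The theorem of \cite{KG} is the case without periods.
\item
If $w\leq2$, the problem with rational data and a matrix of any rank is solvable in polynomial time (Theorem~\ref{T-two}). Neither the number of integer unknowns nor the total number of periods is bounded here.
\item
Feasibility is $NP$-hard with only three periods, even if one of them divides another (Theorem~\ref{T-three}). As a consequence, $w\leq2$ is the exact limit of what divisibility assumptions can make tractable, unless $P=NP$ (Corollary~\ref{C-dich}).
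\end{enumerate}
As far as we know, the second and third results are new even for the feasibility problem.

The proofs draw on several known ideas. The first result combines triangular elimination in path algebras \cite{BC} with exact integer elimination, as used in the Omega test \cite{Pugh}. It leads to a scalar problem whose decision version is a system of fuzzy congruences \cite{DJK}, and we solve this problem by a branching argument similar to that for the mixing set \cite{CZ}. The second result uses the return times of a circle rotation \cite{Slater} and the acceleration of increasing cycles familiar from interval analysis \cite{SW}. Its main new ingredient is a chain of relaxations, one for each step of the Euclidean algorithm, each summarized by a table of polynomial size. The third result encodes an instance in a continued fraction, a device used in another setting by Nguyen and Pak \cite{NP}.

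Section~\ref{S-PSP} formulates the scheduling problems, and Section~\ref{S-TA} supplies the algebraic tools. The three results are proved in Section~\ref{S-TOP} and applied to scheduling in Section~\ref{S-SPSP}. Section~\ref{S-AVS} works through an example, and Section~\ref{S-C} concludes.

\section{Project scheduling problems}
\label{S-PSP}

We take the temporal constraints from \cite{KG}. Activity $i=1,\ldots,n$ starts at time $x_{i}$ and finishes at time $y_{i}$. The start--start, start--finish and finish--start lags are $b_{ij}$, $c_{ij}$ and $d_{ij}$, with $-\infty$ standing for an absent lag. Together with the bounds $g_{i}$, $h_{i}$ and $f_{i}$, they give the constraints
\begin{equation}
\begin{gathered}
\max_{j}(b_{ij}+x_{j})\leq x_{i},
\qquad
\max_{j}(c_{ij}+x_{j})=y_{i},
\qquad
\max_{j}(d_{ij}+y_{j})\leq x_{i},
\\
g_{i}\leq x_{i}\leq h_{i},
\qquad
y_{i}\leq f_{i}.
\end{gathered}
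\label{E-temporal}
\end{equation}

We add two kinds of calendar rules. A \emph{slot rule} requires $x_{i}\in\delta_{i}\Z$ for a given period $\delta_{i}>0$. We write $\delta_{i}=0$ if activity $i$ has no slot rule. A \emph{break rule} requires
\begin{equation*}
x_{i}\notin(\sigma,\sigma')+\delta\Z,
\qquad
0<\sigma'-\sigma\leq\delta.
\end{equation*}
An activity may have any number of break rules, for instance one for nights and one for weekends. The choice $\sigma'-\sigma=\delta$ gives slots with an offset. Lags are always measured in elapsed time.

A break rule holds exactly when $x_{i}$ lies between two successive breaks. It is therefore equivalent to the existence of an auxiliary unknown $z$, necessarily unique, with
\begin{equation}
z\in\delta\Z,
\qquad
\sigma'\leq x_{i}-z\leq\sigma+\delta.
\label{E-break}
\end{equation}
Thus break rules reduce to slot rules and lags.

The problems are to minimize, under \eqref{E-temporal} and the calendar rules, either the makespan or the spread of start times:
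\begin{equation}
\max_{i}y_{i}-\min_{i}x_{i},
\qquad
\max_{i}x_{i}-\min_{i}x_{i}.
\label{E-criteria}
\end{equation}

\section{Tropical algebra}
\label{S-TA}

\subsection{Matrices and vectors}

We work over $\R\cup\{-\infty\}$ with addition $\oplus=\max$ and multiplication $\otimes=+$. Products that involve bold symbols are tropical. In particular, $t\bm{x}$ and $t^{-1}\bm{x}$ result from adding $t$ to, and subtracting $t$ from, every entry of $\bm{x}$. All other arithmetic is ordinary. A matrix or vector is called integer or rational if its finite entries are.

A vector is \emph{regular} if all its entries are finite. The row vector $\bm{x}^{-}$ has entries $-x_{i}$ where $x_{i}$ is finite, and $-\infty$ elsewhere. The vector $\bm{1}$ has all entries $0$. The identity matrix $\bm{I}$ has columns $\bm{e}_{1},\ldots,\bm{e}_{n}$. For a matrix $\bm{B}$ of order $n$, we denote by $\Tr(\bm{B})$ the largest diagonal entry of $\bm{B}\oplus\cdots\oplus\bm{B}^{n}$, and by $\rho(\bm{B})$ the maximum cycle mean. We put
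\begin{equation*}
\bm{B}^{\ast}=(b_{ij}^{\ast})=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1}.
\end{equation*}

The following facts are standard \cite{Butkovic}.
\begin{lemma}
\label{L-std}
If $\bm{A}$ has a finite entry in each column and $\bm{h}$ is regular, then $\bm{A}\bm{x}\leq\bm{h}$ is equivalent to $\bm{x}\leq(\bm{h}^{-}\bm{A})^{-}$. The inequality $\bm{B}\bm{x}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{B})\leq0$, and then $\bm{B}^{\ast}\bm{u}$ is its least solution with $\bm{x}\geq\bm{u}$. If $\bm{B}$ is strictly triangular, then $\bm{B}^{\ast}\bm{u}$ is the only solution of $\bm{x}=\bm{u}\oplus\bm{B}\bm{x}$.
\end{lemma}

\subsection{Grids and least solutions}

Given periods $\delta_{1},\ldots,\delta_{n}\geq0$, define the \emph{grid} $\Lambda_{i}$ as $\delta_{i}\Z$ if $\delta_{i}>0$, and as $\R$ if $\delta_{i}=0$. We assume that the positive periods have a common multiple, as they do when they are harmonic or rational.

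Let $\lceil t\rceil_{i}$ and $\lfloor t\rfloor_{i}$ be the upward and downward roundings of $t$ to $\Lambda_{i}$. Both leave $-\infty$ unchanged. For finite $t$, put $\{t\}_{i}=t-\lfloor t\rfloor_{i}$. In $\lceil\bm{x}\rceil$ and $\lfloor\bm{x}\rfloor$, each entry is rounded to its own grid. Finally, let
\begin{equation*}
\Sol(\bm{B})
=
\{\bm{x}:\ \bm{B}\bm{x}\leq\bm{x},\ x_{i}\in\Lambda_{i}\cup\{-\infty\}\text{ for all }i\}.
\end{equation*}

\begin{lemma}
\label{L-least}
Suppose that $\Sol(\bm{B})$ contains a regular vector, and let $\bm{h}$ be regular.
\begin{enumerate}
\item
For every $\bm{u}$, the set $\Sol(\bm{B})$ has a least element $\Pi_{\bm{B}}(\bm{u})$ above $\bm{u}$. The map $\Pi_{\bm{B}}$ preserves $\oplus$, and $\Pi_{\bm{B}}(t\bm{u})=t\Pi_{\bm{B}}(\bm{u})$ for $t\in\bigcap_{i}\Lambda_{i}$.
\item
The set $\Sol(\bm{B})$ has a greatest element below $\bm{h}$, namely the regular vector $\bm{h}_{\bm{B}}=-\Pi_{\bm{B}^{T}}(-\bm{h})$. We have $\Pi_{\bm{B}}(\bm{u})\leq\bm{h}$ if and only if $\bm{u}\leq\bm{h}_{\bm{B}}$.
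\item
The regular elements of $\Sol(\bm{B})$ between $\bm{g}$ and $\bm{h}$ are exactly the vectors $\Pi_{\bm{B}}(\bm{u})$ with $\bm{u}$ regular and $\bm{g}\leq\bm{u}\leq\bm{h}_{\bm{B}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\Sol(\bm{B})$ is closed under $\oplus$, under entrywise infima of nonempty families, and under shifts by $t\in\bigcap_{i}\Lambda_{i}$. A large shift of a regular element lies above $\bm{u}$. The first claim follows.

Negation maps the regular elements of $\Sol(\bm{B})$ onto those of $\Sol(\bm{B}^{T})$, so $\bm{h}_{\bm{B}}$ is the greatest regular element below $\bm{h}$. For any element $\bm{x}\leq\bm{h}$, the vector $\bm{x}\oplus\bm{h}_{\bm{B}}$ is such a regular element, and hence $\bm{x}\leq\bm{h}_{\bm{B}}$. This gives the second claim. The third follows from it because $\Pi_{\bm{B}}$ fixes every element of $\Sol(\bm{B})$.
\end{proof}

The next lemma limits how far restrictions on the entries can move a least solution.
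\begin{lemma}
\label{L-near}
Let all entries of $\bm{B}$ be at most $0$. Let $\Gamma\subseteq\Z$ be unbounded in both directions, with consecutive points at most $\ell$ apart. For every $\bm{u}$, there is a solution of $\bm{B}\bm{x}\leq\bm{x}$ whose finite entries lie in $\Gamma$ and for which
\begin{equation*}
(\bm{B}^{\ast}\bm{u})_{i}\leq x_{i}\leq(\bm{B}^{\ast}\bm{u})_{i}+n\ell,
\qquad
i=1,\ldots,n.
\end{equation*}
\end{lemma}
\begin{proof}
Let $y^{1}>y^{2}>\cdots$ be the distinct finite entries of $\bm{y}=\bm{B}^{\ast}\bm{u}$. Let $x^{1}$ be the first point of $\Gamma$ not below $y^{1}$, and $x^{k+1}$ the first point not below $x^{k}-(y^{k}-y^{k+1})$. Then $x^{k+1}\leq x^{k}$, and the differences $x^{k}-y^{k}$ are nondecreasing and lie in $[0,n\ell]$. Form $\bm{x}$ from $\bm{y}$ by replacing each $y^{k}$ with $x^{k}$.

Suppose that $b_{ij}+y_{j}$ is finite, so that $y_{i}$ is finite too. If $y_{i}\geq y_{j}$, then $x_{i}\geq x_{j}\geq b_{ij}+x_{j}$. Otherwise, $x_{i}-x_{j}\geq y_{i}-y_{j}\geq b_{ij}$.
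\end{proof}

\section{Tropical optimization problems}
\label{S-TOP}

\subsection{Minimization of conjugate quadratic forms on grids}

Given matrices $\bm{A},\bm{B}$, a vector $\bm{g}$, a regular vector $\bm{h}$ and the periods, we seek the regular vectors that solve
\begin{equation}
\begin{aligned}
\min_{\bm{x}}\quad&\bm{x}^{-}\bm{A}\bm{x};
\\
\text{s.t.}\quad&\bm{B}\bm{x}\leq\bm{x},
\quad
\bm{g}\leq\bm{x}\leq\bm{h},
\quad
x_{i}\in\Lambda_{i},\quad i=1,\ldots,n.
\end{aligned}
\label{P-main}
\end{equation}
For a real number $t$, put
\begin{equation*}
\bm{B}_{t}=t^{-1}\bm{A}\oplus\bm{B}.
\end{equation*}
For regular $\bm{x}$, the inequality $\bm{x}^{-}\bm{A}\bm{x}\leq t$ means $t^{-1}\bm{A}\bm{x}\leq\bm{x}$. Hence the feasible vectors of value at most $t$ are the regular elements of $\Sol(\bm{B}_{t})$ between $\bm{g}$ and $\bm{h}$.

We first recall what is known without grids. Part~1 is read off the formula for the minimum in \cite[Theorem~2]{KG}, which comes from \cite{K2017}. Part~2 is the theorem that we extend.
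\begin{theorem}[\cite{K2017,KG}]
\label{T-known}
Suppose that all $\delta_{i}=0$ and that problem \eqref{P-main} is feasible.
\begin{enumerate}
\item
If $\rho(\bm{A})>-\infty$, the minimum is attained and is at least $\rho(\bm{A})$. For integer data, it is a fraction with denominator at most $n$.
\item
If $\bm{A}=\bm{p}\bm{q}^{-}$ with $\bm{q}^{-}\bm{p}>-\infty$, the minimum is
\begin{equation*}
\theta
=
\bigoplus_{0\leq i+j\leq n-2}(\bm{h}^{-}\bm{B}^{i}\bm{p})(\bm{q}^{-}\bm{B}^{j}\bm{g})
\oplus
\bm{q}^{-}\bm{B}^{\ast}\bm{p}.
\end{equation*}
The solutions are the vectors $\bm{B}_{\theta}^{\ast}\bm{u}$ with $\bm{u}$ regular and $\bm{g}\leq\bm{u}\leq(\bm{h}^{-}\bm{B}_{\theta}^{\ast})^{-}$.
\end{enumerate}
\end{theorem}

\subsection{Rank-one matrix and harmonic periods}

Let the periods be harmonic, and number the unknowns so that
\begin{equation}
\Lambda_{1}\supseteq\Lambda_{2}\supseteq\cdots\supseteq\Lambda_{n}.
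\label{E-nested}
\end{equation}
We replace the Kleene star by two triangular factors with a rounding between them. Starting with $b_{ij}^{(1)}=b_{ij}$, define for $k=1,\ldots,n$ and $i,j>k$
\begin{equation}
l_{ik}=\lceil b_{ik}^{(k)}\rceil_{k},
\qquad
m_{kj}=\lceil b_{kj}^{(k)}\rceil_{k},
\qquad
b_{ij}^{(k+1)}=\max(b_{ij}^{(k)},\,l_{ik}+m_{kj}).
\label{E-elim}
\end{equation}
With $-\infty$ in the other positions, these numbers form a strictly lower triangular matrix $\bm{L}$ and a strictly upper triangular matrix $\bm{M}$, which we call the \emph{factors} of $\bm{B}$. Put $\Delta(\bm{B})=\max_{k}b_{kk}^{(k)}$.

\begin{lemma}
\label{L-elim}
Under \eqref{E-nested}, the set $\Sol(\bm{B})$ contains a regular vector if and only if $\Delta(\bm{B})\leq0$. In that case,
\begin{equation}
\Pi_{\bm{B}}(\bm{u})=\bm{M}^{\ast}\lceil\bm{L}^{\ast}\bm{u}\rceil,
\qquad
\bm{h}_{\bm{B}}=\bigl(\lfloor(\bm{h}^{-}\bm{M}^{\ast})^{-}\rfloor^{-}\bm{L}^{\ast}\bigr)^{-}.
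\label{E-Pi}
\end{equation}
\end{lemma}
\begin{proof}
Put $u_{i}^{(1)}=u_{i}$ and $u_{i}^{(k+1)}=\max(u_{i}^{(k)},l_{ik}+u_{k}^{(k)})$ for $i>k$. The numbers $v_{k}=u_{k}^{(k)}$ satisfy $\bm{v}=\bm{u}\oplus\bm{L}\bm{v}$, so $\bm{v}=\bm{L}^{\ast}\bm{u}$. Let $(S_{k})$ be the system
\begin{equation*}
x_{i}\in\Lambda_{i}\cup\{-\infty\},
\qquad
x_{i}\geq u_{i}^{(k)},
\qquad
x_{i}\geq b_{ij}^{(k)}+x_{j},
\qquad
i,j\geq k.
\end{equation*}
The system $(S_{1})$ describes the elements of $\Sol(\bm{B})$ above $\bm{u}$.

By \eqref{E-nested}, all finite unknowns in $(S_{k})$ lie in the group $\Lambda_{k}$. Rounding a constant of the system up to $\Lambda_{k}$ therefore does not change the solutions. The inequalities that involve $x_{k}$ become $x_{k}\geq b_{kk}^{(k)}+x_{k}$ and
\begin{equation*}
x_{k}\geq\xi_{k}:=\max\Bigl(\lceil v_{k}\rceil_{k},\ \max_{j>k}(m_{kj}+x_{j})\Bigr),
\qquad
x_{i}\geq l_{ik}+x_{k}\quad(i>k).
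\end{equation*}
Note that $\xi_{k}\in\Lambda_{k}\cup\{-\infty\}$, and that $x_{i}\geq l_{ik}+\lceil v_{k}\rceil_{k}$ is equivalent to $x_{i}\geq l_{ik}+v_{k}$. Hence the inequalities $x_{i}\geq l_{ik}+\xi_{k}$, together with those free of $x_{k}$, are equivalent to $(S_{k+1})$.

It follows that every solution of $(S_{k})$ satisfies $x_{k}\geq\xi_{k}$ and $(S_{k+1})$. In particular, a regular solution of $(S_{1})$ forces $b_{kk}^{(k)}\leq0$ for all $k$. Conversely, if $b_{kk}^{(k)}\leq0$, every solution of $(S_{k+1})$ extends to one of $(S_{k})$ by $x_{k}=\xi_{k}$. When $\Delta(\bm{B})\leq0$, the least solution is thus obtained by taking $x_{k}=\xi_{k}$ for $k=n,\ldots,1$. This means $\bm{x}=\lceil\bm{v}\rceil\oplus\bm{M}\bm{x}$, that is, $\bm{x}=\bm{M}^{\ast}\lceil\bm{L}^{\ast}\bm{u}\rceil$. This vector is regular whenever $\bm{u}$ is.

By Lemma~\ref{L-std}, the inequality $\Pi_{\bm{B}}(\bm{u})\leq\bm{h}$ is equivalent to $\lceil\bm{L}^{\ast}\bm{u}\rceil\leq(\bm{h}^{-}\bm{M}^{\ast})^{-}$, and hence to $\bm{L}^{\ast}\bm{u}\leq\lfloor(\bm{h}^{-}\bm{M}^{\ast})^{-}\rfloor$. We solve for $\bm{u}$ by the same lemma and compare with Lemma~\ref{L-least} to obtain $\bm{h}_{\bm{B}}$.
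\end{proof}

Now let $\bm{A}=\bm{p}\bm{q}^{-}$ with $\bm{q}^{-}\bm{p}>-\infty$, and suppose that $\Delta(\bm{B})\leq0$. For $k=1,\ldots,n$, put
\begin{equation*}
\alpha_{k}=(\bm{L}^{\ast}\bm{p})_{k},
\qquad
\beta_{k}=(\bm{q}^{-}\bm{M}^{\ast})_{k},
\qquad
\varphi_{k}(t)=\beta_{k}+\lceil t+\alpha_{k}\rceil_{k}-t.
\end{equation*}
Let $J$ consist of $n+1$ and those $k\leq n$ for which $\alpha_{k}+\beta_{k}$ is finite. There is at least one such $k$, since $\bm{q}^{-}\bm{M}^{\ast}\bm{L}^{\ast}\bm{p}\geq\bm{q}^{-}\bm{p}$. Set
\begin{equation*}
t_{k}=-\alpha_{k}\quad(k\in J,\ k\leq n),
\qquad
t_{n+1}=-(\bm{h}_{\bm{B}}^{-}\bm{p}).
\end{equation*}
We define a triangular array $\theta_{jk}$, where $j\in J$ and $0\leq k<j$. It starts from the first line below and is filled in by the other two for $k=n,\ldots,1$:
\begin{equation}
\begin{aligned}
\theta_{n+1,n}&=\bm{q}^{-}\bm{M}^{\ast}\lceil\bm{L}^{\ast}\bm{g}\rceil-t_{n+1},
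\\
\theta_{j,k-1}&=\max\bigl(\theta_{jk},\,\varphi_{k}(t_{j})\bigr)
&&\text{for }j\in J,\ j>k,
\\
\theta_{k,k-1}&=\max\Bigl(\alpha_{k}+\beta_{k},\ \min_{j\in J,\,j>k}\bigl(\theta_{jk}+\{t_{j}-t_{k}\}_{k}\bigr)\Bigr)
&&\text{if }k\in J.
\end{aligned}
\label{E-array}
\end{equation}

\begin{theorem}
\label{T-main}
Let the grids satisfy \eqref{E-nested}, and let $\bm{A}=\bm{p}\bm{q}^{-}$ with $\bm{q}^{-}\bm{p}>-\infty$. Problem \eqref{P-main} is feasible if and only if $\Delta(\bm{B})\leq0$ and $\bm{g}\leq\bm{h}_{\bm{B}}$. Its minimum is then
\begin{equation}
\theta=\min_{j\in J}\theta_{j0}.
\label{E-theta}
\end{equation}
With $\bm{L}_{\theta}$ and $\bm{M}_{\theta}$ the factors of $\theta^{-1}\bm{p}\bm{q}^{-}\oplus\bm{B}$, the solutions are exactly the vectors
\begin{equation}
\bm{x}=\bm{M}_{\theta}^{\ast}\lceil\bm{L}_{\theta}^{\ast}\bm{u}\rceil,
\qquad
\bm{g}\leq\bm{u}\leq\bigl(\lfloor(\bm{h}^{-}\bm{M}_{\theta}^{\ast})^{-}\rfloor^{-}\bm{L}_{\theta}^{\ast}\bigr)^{-},
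\label{E-all}
\end{equation}
where $\bm{u}$ is regular. The minimum and this representation are computed with $O(n^{3})$ additions, subtractions, comparisons and roundings.
\end{theorem}
\begin{proof}
The feasibility criterion follows from Lemmas~\ref{L-least} and~\ref{L-elim}. We first reduce the problem to one scalar variable. Write $\Pi=\Pi_{\bm{B}}$ and
\begin{equation*}
\Phi(\tau)
=
\bm{q}^{-}\Pi(\bm{g}\oplus\tau\bm{p})-\tau
=
\max\bigl(\bm{q}^{-}\Pi(\bm{g})-\tau,\ \varphi_{1}(\tau),\ldots,\varphi_{n}(\tau)\bigr),
\end{equation*}
where the second equality follows from \eqref{E-Pi}. This function is finite.

Given a feasible $\bm{x}$, put $\tau=-(\bm{x}^{-}\bm{p})$. Then $\tau\bm{p}\leq\bm{x}\leq\bm{h}_{\bm{B}}$, which gives $\tau\leq t_{n+1}$ and $\bm{x}\geq\Pi(\bm{g}\oplus\tau\bm{p})$. The objective at $\bm{x}$ equals $\bm{q}^{-}\bm{x}-\tau\geq\Phi(\tau)$.

Conversely, given $\tau\leq t_{n+1}$, take $\bm{x}=\Pi(\bm{g}\oplus\tau\bm{p})\oplus\lambda\bm{h}_{\bm{B}}$ with negative $\lambda\in\Lambda_{n}$. This vector is regular and feasible, and $\bm{x}^{-}\bm{p}\leq-\tau$. For large $|\lambda|$, the second summand does not affect $\bm{q}^{-}\bm{x}$, so the objective at $\bm{x}$ is at most $\Phi(\tau)$. It therefore suffices to show that $\Phi$ attains the minimum \eqref{E-theta} on $\tau\leq t_{n+1}$.

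For $t\in\R$ and $c\in\R\cup\{-\infty\}$, define
\begin{equation*}
E_{k}(t,c;\tau)=\max\bigl(c+t-\tau,\ \varphi_{1}(\tau),\ldots,\varphi_{k}(\tau)\bigr),
\qquad
F_{k}(t,c)=\inf_{\tau\leq t}E_{k}(t,c;\tau).
\end{equation*}
The value we need is $F_{n}(t_{n+1},\theta_{n+1,n})$. Clearly, $F_{0}(t,c)=c$ is attained at $\tau=t$, and $F_{k}=F_{k-1}$ for $k\notin J$.

Let $k\in J$ with $k\leq n$, and put $t'=t-\{t-t_{k}\}_{k}$. Then $t'+\alpha_{k}=\lfloor t+\alpha_{k}\rfloor_{k}$ and $\varphi_{k}(t')=\alpha_{k}+\beta_{k}$. We claim that
\begin{equation}
F_{k}(t,c)=\min_{s\in\{t,t'\}}F_{k-1}(s,c_{s}),
\qquad
c_{s}=\max\bigl(c+t-s,\,\varphi_{k}(s)\bigr).
\label{E-branch}
\end{equation}

For $\tau\leq s$, monotonicity of rounding gives $\varphi_{k}(\tau)\leq\varphi_{k}(s)+s-\tau$. Therefore
\begin{equation}
E_{k}(t,c;\tau)\leq E_{k-1}(s,c_{s};\tau),
\label{I-E}
\end{equation}
with equality if $\lceil\tau+\alpha_{k}\rceil_{k}=\lceil s+\alpha_{k}\rceil_{k}$. Thus the left side of \eqref{E-branch} is at most the right side.

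For the opposite inequality, take any $\tau\leq t$. If $\tau>t'$, equality holds in \eqref{I-E} with $s=t$. If $\tau\leq t'$, add to $\tau$ the nonnegative number $t'+\alpha_{k}-\lceil\tau+\alpha_{k}\rceil_{k}$. This number lies in $\Lambda_{k}$, and by \eqref{E-nested} in all of $\Lambda_{1},\ldots,\Lambda_{k}$. The shift therefore preserves $\varphi_{1},\ldots,\varphi_{k}$ and does not increase $E_{k}$. The new point is at most $t'$ and gives equality in \eqref{I-E} with $s=t'$. This proves \eqref{E-branch}. By induction, \eqref{E-branch} and \eqref{I-E} also show that all the infima are attained.

Since $t'-t_{k}\in\Lambda_{k}$, the same periodicity gives $F_{k-1}(t',\cdot)=F_{k-1}(t_{k},\cdot)$, whatever the value of $t$. Apply \eqref{E-branch} to each pair $(t_{j},\theta_{jk})$ with $j>k$. All terms with $s=t'$ then have the same first argument $t_{k}$. As $F_{k-1}$ is nondecreasing in its second argument, only the term with the smallest second argument matters. Comparison with \eqref{E-array} yields
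\begin{equation*}
\min_{j\in J,\,j>k}F_{k}(t_{j},\theta_{jk})
=
\min_{j\in J,\,j>k-1}F_{k-1}(t_{j},\theta_{j,k-1}).
\end{equation*}
This equality is trivial for $k\notin J$. Using it for $k=n,\ldots,1$ proves \eqref{E-theta}.

The solutions are the regular elements of $\Sol(\bm{B}_{\theta})$ between $\bm{g}$ and $\bm{h}$, so Lemmas~\ref{L-least} and~\ref{L-elim} give \eqref{E-all}. The two eliminations \eqref{E-elim} and the stars of the triangular factors take $O(n^{3})$ operations. Everything else, including the array, takes $O(n^{2})$.
\end{proof}

If all periods are zero, the roundings disappear, $\bm{M}^{\ast}\bm{L}^{\ast}=\bm{B}^{\ast}$, and each $\varphi_{k}$ is constant. Then \eqref{E-all} is the representation in Theorem~\ref{T-known}, and the minimum in that theorem takes the shorter form
\begin{equation}
\theta=(\bm{h}^{-}\bm{B}^{\ast}\bm{p})(\bm{q}^{-}\bm{B}^{\ast}\bm{g})\oplus\bm{q}^{-}\bm{B}^{\ast}\bm{p}.
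\label{E-cont}
\end{equation}

Since Lemma~\ref{L-elim} constructs the least solutions directly, the argument needs only that the grids are nested subgroups to which one can round up and down. With grids understood in this way, Theorem~\ref{T-main} also holds in the linearly ordered semifields of \cite{KG}.

\subsection{Arbitrary matrix and periods that conflict in pairs}

Elimination of single unknowns fails for conflicting periods. Two unknowns on different grids that must stay close together can be confined to a much sparser set than either grid, and a system can contain such sets on many scales. We treat these scales one at a time. From now on, polynomial time refers to the binary length of the input.

\begin{lemma}
\label{L-two}
Let $\bm{B}$ be an integer matrix, and $\bm{g},\bm{h}$ regular integer vectors. Let the periods be positive integers that take at most two values. Then one can decide in polynomial time whether $\Sol(\bm{B})$ contains a vector between $\bm{g}$ and $\bm{h}$.
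\end{lemma}
\begin{proof}
\emph{Step 1: a normal form.}
Denote the periods by $\mu<\nu$, with $\nu=2\mu$ if only one occurs. We may assume that $\nu\geq2\mu$. Otherwise, write each condition $y\in\nu\Z$ as the two break rules
\begin{equation*}
y\notin(0,\nu)+2\nu\Z,
\qquad
y\notin(\nu,2\nu)+2\nu\Z.
\end{equation*}
Express them by \eqref{E-break}, and remove the now real unknown $y$ by Fourier--Motzkin elimination. This leaves difference constraints and finite bounds, of which we keep the strongest for each pair of unknowns and each unknown. After dividing by the greatest common divisor and rounding the constants, we may also assume that $\mu$ and $\nu$ are coprime.

Call $\mu z\bmod\nu\in\{0,\ldots,\nu-1\}$ the \emph{phase} of an integer $z$. An \emph{arc} of length $\ell$ is a set $W$ of $\ell$ cyclically consecutive residues modulo $\nu$. Let $\Omega(W)$ be the set of integers with phase in $W$. The first point of $\Omega(W)$ after a given integer solves an integer program in two variables, and so is found in polynomial time \cite{Lenstra}.

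Replace each unknown $x$ of period $\mu$ by the unrestricted integer $z=x/\mu$. For an unknown $y$ of period $\nu$ and an integer $c$, put $z_{y,c}=\lceil(y+c)/\mu\rceil$, with the ordinary ceiling. As $y$ runs through $\nu\Z$, this number runs through $\Omega(\{c,\ldots,c+\mu-1\})$ and increases in steps of at least $2$. Hence values of $z_{y,c}$ and $z_{y,0}$ from their respective sets come from the same $y$ if and only if
\begin{equation*}
\lfloor c/\mu\rfloor\leq z_{y,c}-z_{y,0}\leq\lceil c/\mu\rceil.
\end{equation*}

The constraint $x\geq y+c$ becomes $z\geq z_{y,c}$, and $y\geq x+c$ becomes $z_{y,1-c}\geq z+1$. In a constraint $y'\geq y+c$, we round $c$ up to a multiple of $\nu$ and obtain $z_{y',0}\geq z_{y,c}$. The bounds, and the constraints between unknowns of period $\mu$, are translated by rounding. Only $O(n^{2})$ unknowns are needed. Reusing the original notation, we arrive at a system
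\begin{equation}
\bm{B}\bm{x}\leq\bm{x},
\qquad
\bm{g}\leq\bm{x}\leq\bm{h},
\qquad
x_{i}\in\Omega_{i}=\Omega(W_{i}),\quad i=1,\ldots,n.
\label{E-normal}
\end{equation}

If $\Tr(\bm{B})>0$, there is no solution. Otherwise, subtract the integer vector $\bm{B}^{\ast}\bm{1}$ from $\bm{x}$. This rotates the arcs and makes all entries of the matrix at most $0$, which we assume below.

\emph{Step 2: the scales.}
Let $\eta_{0}=\nu$, $\eta_{1}=\mu$ and $\eta_{k+1}=\eta_{k-1}\bmod\eta_{k}$ be the Euclidean remainders. They end with $\eta_{K}=1$ and $\eta_{K+1}=0$, where $K=O(\log\nu)$. Put
\begin{equation*}
r_{-1}=0,
\qquad
r_{0}=1,
\qquad
r_{k}=\lfloor\eta_{k-1}/\eta_{k}\rfloor r_{k-1}+r_{k-2}\quad(1\leq k\leq K).
\end{equation*}
The points $V_{k}=(r_{k},(-1)^{k}\eta_{k+1})$ obey the same recurrence as $r_{k}$. Hence any two consecutive ones form a basis of the lattice
\begin{equation}
\mathcal{L}=\{(z,\zeta)\in\Z^{2}:\ \zeta\equiv\mu z\pmod{\nu}\}.
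\label{E-lattice}
\end{equation}
In particular, $r_{K}=\nu$. We need the following classical property for $0\leq k\leq K$ (cf.\ \cite{Slater}).
\begin{quote}
(G) If $W$ has length $\eta_{k}$, consecutive points of $\Omega(W)$ are at least $r_{k}$ and at most $2r_{k}$ apart.
\end{quote}
To check it, write a lattice point with $0<z<r_{k}$ as $\lambda V_{k-1}+\lambda'V_{k}$. Then $\lambda\ne0$ and $\lambda\lambda'\leq0$, so $|\zeta|\geq\eta_{k}$. This gives the lower bound. The steps $r_{k}$ and $r_{k}+r_{k-1}$ change a phase by $(-1)^{k}\eta_{k+1}$ and $(-1)^{k}(\eta_{k+1}-\eta_{k})$. One of them keeps the phase in $W$, which gives the upper bound.

Define nested sets $\Z=\Gamma_{0}\supseteq\cdots\supseteq\Gamma_{K}=\nu\Z\supseteq\Gamma_{K+1}$ by
\begin{equation*}
\Gamma_{k}=\Omega(\{0,\ldots,\eta_{k}-1\})\quad(k\leq K),
\qquad
\Gamma_{K+1}=\{s\in\nu\Z:\ s>\max_{i}h_{i}\}.
\end{equation*}
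Let $\Sol_{k}$ be the set of solutions of $\bm{B}\bm{x}\leq\bm{x}$ with $x_{i}\in\Omega_{i}\cup\Gamma_{k}\cup\{-\infty\}$. It is closed under $\oplus$ and infima, and contains arbitrarily large constant vectors. It therefore has a least element $\Pi_{k}(\bm{u})$ above each integer vector $\bm{u}$.

We have $\Pi_{0}(\bm{u})=\bm{B}^{\ast}\bm{u}$, and \eqref{E-normal} is solvable if and only if $\Pi_{K+1}(\bm{g})\leq\bm{h}$. By Lemma~\ref{L-near} and (G),
\begin{equation}
(\bm{B}^{\ast}\bm{u})_{i}\leq\Pi_{k}(\bm{u})_{i}\leq(\bm{B}^{\ast}\bm{u})_{i}+2nr_{k},
\qquad
k\leq K.
\label{I-local}
\end{equation}

\emph{Step 3: a short table for each scale.}
For $k\leq K$, an index $v$ and a point $s\in\Gamma_{k}$, let
\begin{equation*}
\bm{T}_{k}(v,s)=\Pi_{k}\bigl((s+1)\bm{e}_{v}\bigr),
\end{equation*}
the least element of $\Sol_{k}$ with $x_{v}>s$. We divide the phases $0,\ldots,\eta_{k}-1$ into intervals, called \emph{types}, so that the type of the phase of $s$ determines the truth of the following statements:
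\begin{enumerate}
\item[(a)]
$s\in\Omega_{i}$ for each $i$, and $s\in\Gamma_{k+1}$ if $k<K$;
\item[(b)]
$s+m\in\Omega_{i}$ and $s+m\in\Gamma_{k}$, for all $i,v$ with finite $b_{iv}^{\ast}$ and all integers $m$ with $0\leq m-1-b_{iv}^{\ast}\leq2nr_{k}$.
\end{enumerate}

There may be exponentially many statements, but $O(n^{3})$ types suffice. The statements in (a) need $O(n)$ division points. The truth of $s+m\in\Omega(W)$ can differ between the phases $\zeta-1$ and $\zeta$ of $s$ only if $\zeta+\mu m$ is congruent to the first residue of $W$ or to the residue after its last one. Since $0\leq\zeta<\eta_{k}$, each of these two conditions confines the phase of $m$ to an arc of length $\eta_{k}$, and $m$ then determines $\zeta$. By (G), at most $2n+1$ values of $m$ qualify in each range in (b), and we can list them in polynomial time. There are at most $n^{2}$ ranges, with two arcs $W$ for each, which proves the bound.

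If $s,s'\in\Gamma_{k}$ have the same type, then
\begin{equation}
\bm{T}_{k}(v,s')=(s'-s)\bm{T}_{k}(v,s).
\label{E-shift}
\end{equation}
Indeed, \eqref{I-local} and (b) show that the right side belongs to $\Sol_{k}$. Its entry $v$ exceeds $s'$, so it is at least the left side. Exchanging $s$ and $s'$ gives equality.

Thus all vectors $\bm{T}_{k}(v,s)$ are known from a table with one entry for each index $v$ and each type. A representative $s\in[0,\nu)$ of a type is found by inverting $\mu$ modulo $\nu$.

\emph{Step 4: passing to the next scale.}
Given $\Pi_{k}(\bm{u})$ and the table for $\bm{T}_{k}$, we compute $\widehat{\bm{x}}=\Pi_{k+1}(\bm{u})$ in polynomial time. Call a pair $(v,s)$ \emph{forbidden} if $s\in\Gamma_{k}\setminus(\Gamma_{k+1}\cup\Omega_{v})$. Since $\widehat{\bm{x}}\in\Sol_{k+1}\subseteq\Sol_{k}$, we have
\begin{equation}
(v,s)\text{ is forbidden and }\widehat{x}_{v}\geq s
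\quad\Longrightarrow\quad
\widehat{\bm{x}}\geq\bm{T}_{k}(v,s).
\label{E-fire}
\end{equation}

Start with $\bm{x}=\Pi_{k}(\bm{u})$. In one \emph{round}, replace $\bm{x}$ by its maximum with all $\bm{T}_{k}(v,x_{v})$ for which $(v,x_{v})$ is forbidden. By \eqref{E-fire}, this preserves the conditions $\bm{x}\in\Sol_{k}$ and $\bm{u}\leq\bm{x}\leq\widehat{\bm{x}}$. When no forbidden pair remains, $\bm{x}\in\Sol_{k+1}$, and so $\bm{x}=\widehat{\bm{x}}$. The number of rounds may be exponential, and we now show how to skip most of them.

For a forbidden pair $(v,s)$, define a \emph{terminal point} $\omega(s)\geq s$ as follows. If $k<K$ and $s$ has phase $\zeta$, put $\omega(s)=s+jr_{k}$, where $j$ is the largest integer such that $\zeta+j(-1)^{k}\eta_{k+1}$, not reduced modulo $\nu$, lies in the type of $\zeta$. If $k=K$, let $\omega(s)$ be the largest multiple of $\nu$ not exceeding $\max_{i}h_{i}$. In both cases, the points $s,s+r_{k},\ldots,\omega(s)$ have the same type and form forbidden pairs with $v$. By (G), they are the only points of $\Gamma_{k}$ in $[s,\omega(s)]$.

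Each coordinate can pass only $O(n^{4})$ terminal points. For $k=K$ there is just one. For $k<K$, the phase of a terminal point lies in one of $O(n^{3})$ arcs of length $\eta_{k+1}$, one at an end of each type. By \eqref{I-local}, a finite coordinate stays in an interval of length $2nr_{k+1}$. By (G), this interval has at most $2n+1$ points with phase in each such arc.

Suppose that a forbidden pair $(v,x_{v})$ remains after $n$ rounds. A coordinate that is forbidden after a round was raised in that round, so its value is an entry of one of the vectors $\bm{T}_{k}$ just used. Tracing back gives a chain of $n+1$ forbidden pairs, in which some index repeats. We obtain forbidden pairs $(v_{0},s_{0}),\ldots,(v_{\ell},s_{\ell})$ with
\begin{equation}
s_{i+1}=\bm{T}_{k}(v_{i},s_{i})_{v_{i+1}}
\label{E-chain}
\end{equation}
for $i<\ell$, where $v_{\ell}=v_{0}$ and $s_{\ell}>s_{0}$.

If $s_{\ell}>\omega(s_{0})$, a coordinate has passed a terminal point in these rounds. Otherwise, $s_{\ell}-s_{0}$ is a positive multiple of $r_{k}$. Extend the chain by
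\begin{equation*}
v_{i+\ell}=v_{i},
\qquad
s_{i+\ell}=s_{i}+(s_{\ell}-s_{0}).
\end{equation*}
Let $N$ be the first index with $s_{N}>\omega(s_{N\bmod\ell})$. It is found by $\ell$ divisions.

For $i<N$, the pair $(v_{i},s_{i})$ is forbidden, and $s_{i}$ has the same type as $s_{i\bmod\ell}$. By \eqref{E-shift}, relation \eqref{E-chain} holds for all $i<N$. Starting from $\widehat{x}_{v_{0}}\geq s_{0}$, induction with \eqref{E-fire} gives $\widehat{\bm{x}}\geq\bm{T}_{k}(v_{i},s_{i})$ for all $i<N$. We may therefore replace $\bm{x}$ by $\bm{x}\oplus\bm{T}_{k}(v_{N-1},s_{N-1})$. Coordinate $v_{N}$ is now beyond $\omega(s_{N\bmod\ell})$, which it had not passed before these $n$ rounds.

In either case, $n$ rounds and at most one extra update take some coordinate past a new terminal point. The computation ends after $O(n^{5})$ such stages.

\emph{Step 5: conclusion.}
Given the tables for $\bm{T}_{0},\ldots,\bm{T}_{k-1}$, we evaluate $\Pi_{k}(\bm{u})$ by starting from $\bm{B}^{\ast}\bm{u}$ and applying Step~4 successively $k$ times. The table for $\bm{T}_{k}$ needs $O(n^{4})$ such evaluations. We build the tables for $k=0,\ldots,K$ in turn, and finally evaluate $\Pi_{K+1}(\bm{g})$. All numbers have polynomial length by \eqref{I-local} and the definition of $\Gamma_{K+1}$.
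\end{proof}

We now eliminate whole components of the conflict graph, with Lemma~\ref{L-two} taking the place of a single rounding.

\begin{theorem}
\label{T-two}
Suppose that the data of problem \eqref{P-main} are rational, $\rho(\bm{A})>-\infty$ and $w\leq2$. Then feasibility can be decided in polynomial time. If the problem is feasible, it has a minimum $\theta$, and its solutions are exactly the vectors
\begin{equation*}
\bm{x}=\Pi_{\bm{B}_{\theta}}(\bm{u}),
\qquad
\bm{g}\leq\bm{u}\leq\bm{h}_{\bm{B}_{\theta}},
\end{equation*}
where $\bm{u}$ is regular. The number $\theta$, the bound $\bm{h}_{\bm{B}_{\theta}}$, and the solution for any given rational $\bm{u}$ are computable in polynomial time.
\end{theorem}
\begin{proof}
We first show how to decide whether $\Sol(\bm{B})$ contains a regular vector and, if so, how to compute $\Pi_{\bm{B}}(\bm{u})$ for a regular rational $\bm{u}$. Scale the data, including $\bm{u}$, to integers. Taking the ordinary floor of each entry maps a solution above $\bm{u}$ to another such solution. We may therefore give the real unknowns period $1$, which creates no conflicts.

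Let $I$ be the set of indices whose periods lie in the component of the smallest period, and let $I'$ be its complement. A period $\delta$ outside this component conflicts with none of its members, and so is a multiple of the smallest one. It is also a multiple of the second member, if there is one. Otherwise it would divide that member, and the two members would not conflict. Thus the least common multiple $D$ of the periods in $I$ divides every period in $I'$.

Consider the subsystem on $I$, and write $\Pi_{I}=\Pi_{\bm{B}_{II}}$. Suppose that it has a regular solution $\bm{x}^{0}$. Subtracting $\bm{x}^{0}$ from the unknowns preserves the grids and makes all entries of the matrix at most $0$. Lemma~\ref{L-near} with $\Gamma=D\Z$ then gives, for every $\bm{v}$,
\begin{equation}
(\bm{B}_{II}^{\ast}\bm{v})_{i}\leq\Pi_{I}(\bm{v})_{i}\leq(\bm{B}_{II}^{\ast}\bm{v})_{i}+nD.
\label{I-block}
\end{equation}

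Hence the subsystem has a regular solution if and only if it has one in the box \eqref{I-block} for $\bm{v}=\bm{1}$, and Lemma~\ref{L-two} decides this. If it has none, neither does the full system. Otherwise, \eqref{I-block} identifies the finite entries of $\Pi_{I}(\bm{v})$ for any integer $\bm{v}$. We restrict the subsystem to these indices and to the box \eqref{I-block}, and find each entry by binary search on its upper bound, again with Lemma~\ref{L-two}.

Apply $\Pi_{I}$ to every column of $\bm{B}_{II'}$ to obtain a matrix $\bm{P}$. Since all entries of $\bm{x}_{I'}$ are multiples of $D$, Lemma~\ref{L-least} shows that the least admissible $\bm{x}_{I}$ for given $\bm{x}_{I'}$ is
\begin{equation}
\Pi_{I}(\bm{u}_{I}\oplus\bm{B}_{II'}\bm{x}_{I'})
=
\Pi_{I}(\bm{u}_{I})\oplus\bm{P}\bm{x}_{I'}.
\label{E-back}
\end{equation}
Consequently, a grid vector $\bm{x}_{I'}$ extends to a solution above $\bm{u}$ if and only if
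\begin{equation*}
(\bm{B}_{I'I'}\oplus\bm{B}_{I'I}\bm{P})\bm{x}_{I'}\leq\bm{x}_{I'},
\qquad
\bm{x}_{I'}\geq\bm{u}_{I'}\oplus\bm{B}_{I'I}\Pi_{I}(\bm{u}_{I}).
\end{equation*}

This is a single problem of the same kind with one component fewer. We solve it recursively and recover $\bm{x}_{I}$ from \eqref{E-back}. If $H$ bounds the absolute values of the finite data and the least common multiple of all periods, then \eqref{I-block} bounds the new data by $O(nH)$. Each of the at most $n$ eliminations thus adds $O(\log n)$ bits, and the whole computation is polynomial. Applied to $\bm{B}^{T}$, it also gives $\bm{h}_{\bm{B}}$ and the feasibility test $\bm{g}\leq\bm{h}_{\bm{B}}$.

It remains to find $\theta$. Let the data be integer. Take any feasible vector, and fix its entries with positive periods by means of equal lower and upper bounds. By Theorem~\ref{T-known}, the resulting problem without grids has a minimum that is at least $\rho(\bm{A})$ and belongs to $(1/n!)\Z$. The least of these minima exists and equals $\theta$.

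This number lies between the smallest finite entry of $\bm{A}$ and the objective value at $\bm{h}_{\bm{B}}$. We find it by binary search over $t\in(1/n!)\Z$, applying the feasibility test to $\bm{B}_{t}$. Lemma~\ref{L-least} gives the description of all solutions.
\end{proof}

\subsection{Three periods and the limit of tractability}

\begin{theorem}
\label{T-three}
Deciding feasibility of problem \eqref{P-main} is $NP$-hard even if the data are integer and every period equals $\mu$, $\kappa\mu$ or $\nu$, where the positive integers $\kappa,\mu,\nu$ are part of the input.
\end{theorem}
\begin{proof}
We reduce from the $NP$-complete subset sum problem \cite{Karp}. Given positive integers $c_{1},\ldots,c_{N}$ and $s$, it asks whether $\sum_{k}\varepsilon_{k}c_{k}=s$ for some $\varepsilon_{k}\in\{0,1\}$. The number
\begin{equation*}
\kappa=1+\Bigl(s+\sum_{k}c_{k}\Bigr)\prod_{k}c_{k}
\end{equation*}
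is coprime to each $c_{k}$ and exceeds both $s$ and $\sum_{k}c_{k}$. So the equation holds if and only if it holds modulo $\kappa$.

Put $r_{-1}=0$ and $r_{0}=1$. For $k=1,\ldots,N$, choose $m_{k}\in\{4,\ldots,\kappa+3\}$ such that
\begin{equation*}
r_{k}:=m_{k}r_{k-1}-r_{k-2}\equiv c_{k}\pmod{\kappa}.
\end{equation*}
This is possible because $r_{k-1}$ is invertible modulo $\kappa$. Next, set $m_{N+1}=4$, $\eta_{N+1}=0$, $\eta_{N}=1$ and
\begin{equation*}
\eta_{k-2}=m_{k}\eta_{k-1}-\eta_{k}\quad(k=N+1,\ldots,1),
\qquad
\mu=\eta_{0},
\qquad
\nu=\eta_{-1}.
\end{equation*}
All these numbers have polynomial length. By induction, $r_{k}>r_{k-1}$ and $\eta_{k-1}\geq3\eta_{k}$.

The points $V_{k}=(r_{k},\eta_{k})$ satisfy $V_{-1}=(0,\nu)$, $V_{0}=(1,\mu)$ and $V_{k}=m_{k}V_{k-1}-V_{k-2}$. Any two consecutive ones thus form a basis of the lattice $\mathcal{L}$ defined by \eqref{E-lattice}, which has determinant $\nu$. For $1\leq k\leq N$, we obtain
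\begin{equation}
\nu=r_{k}\eta_{k-1}-r_{k-1}\eta_{k}>2r_{k}\eta_{k}.
\label{I-det}
\end{equation}

Introduce unknowns $x_{k}\in\mu\Z$ and $y_{k}\in\nu\Z$ for $k=1,\ldots,N+1$, and $x_{0}\in\kappa\mu\Z$. Impose the constraints
\begin{gather*}
x_{N+1}=y_{N+1}=0,
\qquad
x_{1}-x_{0}=\mu s,
\\
0\leq x_{k}-x_{k+1}\leq\mu r_{k},
\qquad
0\leq x_{k}-y_{k}\leq2\eta_{k},
\qquad
k=1,\ldots,N.
\end{gather*}
They bound all unknowns from above by $\mu(r_{1}+\cdots+r_{N})$, so they have the form required in \eqref{P-main}.

Given a solution, consider the points $P_{k}=(x_{k}/\mu,\,x_{k}-y_{k})\in\mathcal{L}$. The difference $(z,\zeta)=P_{k}-P_{k+1}$ satisfies $0\leq z\leq r_{k}$ and $-\eta_{k}\leq-2\eta_{k+1}\leq\zeta\leq2\eta_{k}$. Therefore
\begin{equation*}
|z\eta_{k}-\zeta r_{k}|\leq2r_{k}\eta_{k}.
\end{equation*}
The determinant on the left is a multiple of $\nu$, and by \eqref{I-det} it vanishes. Since $V_{k}$ belongs to a basis, the difference is an integer multiple $\varepsilon_{k}V_{k}$, and $0\leq z\leq r_{k}$ gives $\varepsilon_{k}\in\{0,1\}$. The condition on $x_{0}$ now reads
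\begin{equation*}
s\equiv x_{1}/\mu=\sum_{k}\varepsilon_{k}r_{k}\equiv\sum_{k}\varepsilon_{k}c_{k}\pmod{\kappa}.
\end{equation*}

Conversely, given a solution of the subset sum instance, define $x_{k}$ and $y_{k}$ from $P_{k}=\sum_{j=k}^{N}\varepsilon_{j}V_{j}$, and put $x_{0}=x_{1}-\mu s$. These numbers lie on their grids. All constraints hold because $\sum_{j\geq k}\eta_{j}\leq3\eta_{k}/2$.
\end{proof}

To see that the last two theorems leave no gap, describe an assumption about divisibility by a finite partially ordered set $Q$. The periods \emph{follow} $Q$ if positive numbers can be assigned to the elements of $Q$ so that every positive period occurs among them, and the number of $\pi$ divides that of $\pi'$ whenever $\pi\preceq\pi'$. Let $w(Q)$ be the size of the largest component of the graph that joins incomparable elements of $Q$.

\begin{corollary}
\label{C-dich}
Consider problem \eqref{P-main} with rational data, $\rho(\bm{A})>-\infty$ and periods that follow $Q$. If $w(Q)\leq2$, it is solvable in polynomial time, by one algorithm for all such $Q$. For every fixed $Q$ with $w(Q)\geq3$, it is $NP$-hard, even when $\bm{A}$ has rank one.
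\end{corollary}
\begin{proof}
Choose one element of $Q$ for each distinct positive period. Conflicting periods receive incomparable elements, so $w\leq w(Q)$, and Theorem~\ref{T-two} gives the first claim.

If $w(Q)\geq3$, some element $\pi$ is incomparable with two others, $\pi'$ and $\pi''$, which we name so that $\pi''\not\preceq\pi'$. Attach the numbers $\nu$, $\mu$ and $\kappa\mu$ to $\pi$, $\pi'$ and $\pi''$. Assign to each element of $Q$ the least common multiple of the numbers attached at or below it, or $1$ if there are none. This assignment respects the order and leaves the three numbers unchanged. All instances of Theorem~\ref{T-three} therefore follow $Q$, and their feasibility does not depend on $\bm{A}$.
\end{proof}

\section{Solution of project scheduling problems}
\label{S-SPSP}

Consider the problems of Section~\ref{S-PSP} with $m$ break rules. Let rule $k$ apply to activity $i_{k}$ and have parameters $\sigma_{k}$, $\sigma_{k}'$ and $\delta_{n+k}$. Collect the lags and bounds in matrices $\bm{B},\bm{C},\bm{D}$ and vectors $\bm{g},\bm{h},\bm{f}$. Assume that $\bm{h}$ and $\bm{f}$ are regular and that each column of $\bm{C}$ has a finite entry. As in \cite{KG}, put
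\begin{equation*}
\bm{R}=\bm{B}\oplus\bm{D}\bm{C},
\qquad
\bm{s}=(\bm{f}^{-}\bm{C}\oplus\bm{h}^{-})^{-}.
\end{equation*}

Extend $\bm{R}$ to a matrix $\widetilde{\bm{R}}$ of order $n+m$, and $\bm{s}$ to a vector $\widetilde{\bm{s}}$, by
\begin{equation*}
\widetilde{r}_{i_{k},n+k}=\sigma_{k}',
\qquad
\widetilde{r}_{n+k,i_{k}}=-\sigma_{k}-\delta_{n+k},
\qquad
\widetilde{s}_{n+k}=s_{i_{k}}-\sigma_{k}',
\end{equation*}
with $-\infty$ in the other new positions of the matrix. Append $m$ entries $-\infty$ to $\bm{g}$ and to $\bm{1}$ to obtain $\widetilde{\bm{g}}$ and $\bm{p}$. In the same way, obtain $\bm{q}^{-}$ from $\bm{1}^{T}\bm{C}$ for the makespan, and from $\bm{1}^{T}$ for the spread of start times.

\begin{theorem}
\label{T-sched}
For either criterion in \eqref{E-criteria}, the optimal start times are the first $n$ entries of the solutions of problem \eqref{P-main} with matrices $\bm{p}\bm{q}^{-}$, $\widetilde{\bm{R}}$ and bounds $\widetilde{\bm{g}}$, $\widetilde{\bm{s}}$. The finish times are $\bm{y}=\bm{C}\bm{x}$.

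If the periods of all slot and break rules are harmonic, then, after the unknowns are ordered as in \eqref{E-nested}, the minimum and all optimal schedules are given by \eqref{E-theta} and \eqref{E-all} in $O((n+m)^{3})$ operations. If the data are rational and $w\leq2$, they are given by Theorem~\ref{T-two} in polynomial time.
\end{theorem}
\begin{proof}
After the substitution $\bm{y}=\bm{C}\bm{x}$, the lags in \eqref{E-temporal} become $\bm{R}\bm{x}\leq\bm{x}$. By Lemma~\ref{L-std}, the bounds become $\bm{g}\leq\bm{x}\leq\bm{s}$. The new entries of $\widetilde{\bm{R}}$ express \eqref{E-break} with $z=x_{n+k}$, and the new upper bounds follow from the other constraints. The criteria equal $\bm{x}^{-}\bm{1}\bm{1}^{T}\bm{C}\bm{x}$ and $\bm{x}^{-}\bm{1}\bm{1}^{T}\bm{x}$, which agree with the stated rank-one forms. In both cases, $\rho(\bm{p}\bm{q}^{-})=\bm{q}^{-}\bm{p}$ is finite, so Theorems~\ref{T-main} and~\ref{T-two} apply.
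\end{proof}

Here $m$ counts rules, so a daily break contributes one unknown however many days the project lasts. Periods of a quarter of an hour, an hour, a day and a week are harmonic. Periods of $20$ minutes, $30$ minutes, an hour, a day, five days and a week have $w=2$.

\section{Application to vaccination scheduling}
\label{S-AVS}

We illustrate Theorem~\ref{T-main} in the setting of vaccination sessions proposed in \cite{KG}.

\begin{example}
Measure time in quarters of an hour. Three sessions of durations $3$, $3$ and $2$ must be held in this order without overlap. The first may start at any time, the second on the hour or half-hour, and the third on the hour. The periods are thus $0$, $2$ and $4$. To use up an opened vial, the third session must start at most $8$ units after the first. The start times lie between $\bm{g}=(0,0,0)^{T}$ and $\bm{h}=(4,12,14)^{T}$, and the finish deadlines are so late that $\bm{s}=\bm{h}$. We minimize the makespan, with $\bm{p}=\bm{1}$ and $\bm{q}^{-}=(3,3,2)$.

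With a dot for $-\infty$, the constraint matrix and the stars of its factors are
\begin{equation*}
\bm{R}=\begin{pmatrix}\cdot&\cdot&-8\\3&\cdot&\cdot\\\cdot&3&\cdot\end{pmatrix},
\qquad
\bm{L}^{\ast}=\begin{pmatrix}0&\cdot&\cdot\\3&0&\cdot\\7&4&0\end{pmatrix},
\qquad
\bm{M}^{\ast}=\begin{pmatrix}0&\cdot&-8\\\cdot&0&-4\\\cdot&\cdot&0\end{pmatrix}.
\end{equation*}
We have $\Delta(\bm{R})=0$. By \eqref{E-Pi}, the earliest schedule is $(0,4,8)^{T}$ and the latest is $(4,8,12)^{T}$. Each has makespan $10$.

Next, we find $(\alpha_{k})=(0,3,7)$, $(\beta_{k})=(3,3,2)$ and $(t_{j})=(0,-3,-7,4)$. The array \eqref{E-array} is
\begin{gather*}
\theta_{43}=6;
\qquad
\theta_{42}=10,\quad\theta_{32}=9;
\qquad
\theta_{41}=10,\quad\theta_{31}=\theta_{21}=9;
\\
\theta_{40}=10,\quad\theta_{30}=\theta_{20}=\theta_{10}=9.
\end{gather*}
The minimum makespan is $\theta=9$. The second elimination gives $\bm{L}_{\theta}^{\ast}=\bm{L}^{\ast}$ and
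\begin{equation*}
\bm{M}_{\theta}^{\ast}=\begin{pmatrix}0&-6&-7\\\cdot&0&-4\\\cdot&\cdot&0\end{pmatrix},
\qquad
\begin{pmatrix}0\\0\\0\end{pmatrix}\leq\bm{u}\leq\begin{pmatrix}1\\4\\8\end{pmatrix}.
\end{equation*}
Both bounds on $\bm{u}$ yield $\bm{x}=(1,4,8)^{T}$. By monotonicity, this is the only optimal schedule, and its finish times are $\bm{y}=(4,7,10)^{T}$.

Without the slot rules, \eqref{E-cont} gives the makespan $8$, attained for instance at $(0,3,6)^{T}$. Rounding that schedule up to the grids gives the makespan $10$, and rounding it down violates the lags.
\end{example}

\section{Conclusions}
\label{S-C}

The complete solution of the rank-one problem in \cite{KG} extends to any number of harmonic grids at the same cubic cost. Two triangular factors and a rounding take the place of the Kleene star, and a triangular array gives the minimum. For a matrix of any rank, polynomial solvability persists when periods conflict only in disjoint pairs. It ends, unless $P=NP$, as soon as one period is allowed to conflict with two others.

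The algorithm for $w=2$ has a polynomial bound of high degree, which we have not tried to reduce. The hardness proof uses periods of exponential magnitude and does not exclude efficient methods for small periods. It would be useful to find a practical algorithm for two periods, and to obtain a similar classification when lags are measured in working time, as in \cite{FNS}.

\end{document}
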